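# The size of scenario trees for the running maximum

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many scenarios a tree needs to approximate the running maximum of a random walk in nested distance. The increments are symmetric and continuously distributed with all moments finite, and the maximum carries its own filtration. For $T$ stages and $T^k$ scenarios, where $k\ge2$ and $T\ge k^3$, the smallest normalized distance of order $r$ is $\sqrt{(\log k)/k}$ for $1\le r\le2$ and $k^{-1/r}$ for $r>2$, up to constant factors. The lower bound holds for every tree topology, and an explicit tree attains it. In contrast, trees whose branching numbers depend only on the stage need exponentially many scenarios at every sufficiently small fixed accuracy. We also show that, as $T\to\infty$, the optimal error is asymptotically constant between consecutive integer powers of $T$. This last result extends to a class of jump processes which includes sampled finite-state Markov chains.

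**Keywords** Scenario trees · Nested distance · Running maximum · Lower bounds

**Mathematics Subject Classification** 90C15 · 60B05 · 60G50

## 1 Introduction

The effort of solving a multistage stochastic program on a scenario tree grows with the number of scenarios. The nested distance [15, 16] certifies the quality of the tree for all convex problems with Lipschitz costs. One would therefore like to know the smallest tree which meets a given tolerance in this distance.

Pflug and Pichler [17] raise this question and propose two kinds of algorithms. The first fits a tree of fixed bushiness to sampled trajectories and reports the cost of a nonanticipative transport map. The second quantizes the conditional distributions node by node, with fixed or flexible bushiness. It controls the nested distance if the transition kernels are Lipschitz (cf. Mirkov and Pflug [14]).

Their non-Markovian test case is the running maximum of a Gaussian random walk [17, Example 19]. For this process they report only the cost of a transport map. The kernels are not Lipschitz, because they depend on the time since the last record, which is a discontinuous function of the path.

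Other classical methods match moments (Høyland and Wallace [12]) or reduce a given set of scenarios (Heitsch and Römisch [11]). More recently, Pflug and Pichler [18] have optimized stagewise branching numbers with respect to an upper bound for the nested distance, again under a Lipschitz-type condition. He and Yuan [10] study finitely supported approximations of diffusions in continuous time. Building on Bartl et al. [2], they show that the strict nested distance from Brownian motion stays bounded away from zero, and they obtain rates after allowing a time delay. These results do not cover the running maximum. We know of no earlier bounds which identify its minimal tree size as the number of stages grows.

We consider random walks with symmetric, continuously distributed increments having all moments. The nested distance of order $r$ is divided by $T^{3/2}$, the typical size of a path of the maximum over $T$ stages. For a sufficiently small accuracy $\varepsilon$ and all sufficiently large $T$ the results are as follows:

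(i) The smallest tree has $T^\kappa$ scenarios, where $\kappa$ is of order $\varepsilon^{-2}\log(1/\varepsilon)$ for $1\le r\le2$ and of order $\varepsilon^{-r}$ for $r>2$.

(ii) A tree of fixed bushiness needs at least $2^{(1-C\varepsilon^{1/3})T}$ scenarios, and $2^T$ suffice. Flexible branching thus reduces the size from exponential to polynomial.

(iii) For a fixed integer $k$ and $k<\kappa<\kappa'<k+1$, the gain from using $T^{\kappa'}$ instead of $T^\kappa$ scenarios tends to zero as $T\to\infty$. The same holds for all processes of jump type (Definition 15).

As in [17], only the maximum is observed, not the walk. The lower bounds concern the nested distance, and a particular optimization problem may be less sensitive.

Several of our tools have a history. The upper bound thins a renewal process with decreasing failure rate, as in Brown [3], and uses a discrete analogue of Azéma's martingales [1]. The lower bound compares two copies of the process which are conditionally independent given the tree. Such self-couplings come from the theory of filtrations (Émery and Schachermayer [6]). Kendall [13] studies couplings of Brownian motion and its local time under a similar adaptedness condition, with a different objective.

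**Outline of the paper.** Section 2 fixes the setting and states the main theorem. Section 3 constructs the tree, and Sect. 4 proves the matching lower bound. Section 5 treats fixed bushiness and the behavior between integer powers of $T$. Section 6 summarizes. The classical results we use are stated in the Appendix as (A1)–(A6).

## 2 The nested distance and the running maximum

A tree $\mathbb T$ of height $T$ has values $z(n)\in\mathbb R$ on its nodes and conditional probabilities $Q(n'|n)>0$ on its arcs. Its random node at stage $t$ is $n_t$, and its leaves are the scenarios. Different successors of a node may carry the same value. The *history* at stage $t$ is the node $n_t$ for a tree, and the sequence of values up to $t$ for a process. As in [17], paths are compared by
$$\mathsf d(x,y)=\sum_{t=1}^T|x_t-y_t|.$$

**Definition 1** *(Nested distance, cf. [15, 18])* A joint law $\pi$ of two processes or trees is *admissible* if, given both histories at any stage, the next step of either one has the same law as given its own history alone. For $r\ge1$ the *nested distance* $\mathsf{dl}_r$ is the infimum of $\|\mathsf d\|_{L^r(\pi)}$ over all admissible $\pi$.

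The nested distance satisfies the triangle inequality [16]. For a process $\mathbb X$ with $T$ stages put
$$e_r(\mathbb X,N):=\frac1T\inf\big\{\mathsf{dl}_r(\mathbb X,\mathbb T):\ \mathbb T\text{ has at most }N\text{ leaves}\big\}.$$

### 2.1 Records and their age

Throughout, $\xi_1,\xi_2,\dots$ are i.i.d. and symmetric, with a continuous distribution function, variance one and all moments finite. Let
$$S_t=\xi_1+\dots+\xi_t,\qquad M_t=\max_{0\le i\le t}S_i,\qquad \mathcal F_t=\sigma(M_0,\dots,M_t).$$
We write $\mathbb M_T$ for the process $(M_t/\sqrt T)_{t\le T}$. In the proofs we work with $M$ itself and divide by $T^{3/2}$ at the end. The positive constants $c$ and $C$ may change from line to line. They depend only on $r$ and on the law of $\xi_1$.

Let $J_t$ indicate a *record* at stage $t$, that is, $M_t>M_{t-1}$. The *age* starts at $A_0=1$, is reset to $1$ at each record, and otherwise increases by one. Put $u_i=\binom{2i}{i}4^{-i}$. Given $\mathcal F_t$, the walk since the last record (or since stage $0$) is conditioned only on not having risen above its starting point in $A_t-1$ steps. Hence (A1) gives
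$$P(J_{t+1}=1\mid\mathcal F_t)=1-\frac{u_{A_t}}{u_{A_t-1}}=\frac1{2A_t}.\tag{1}$$

The function $\varphi(a):=1/u_{a-1}$ satisfies $\varphi(1)=1$ and, for integers $1\le a\le b$,
$$\Big(1-\frac1{2a}\Big)\varphi(a+1)=\varphi(a),\quad \sqrt a\le\varphi(a)\le\varphi(a+1)\le2\sqrt a,\quad \varphi(b)-\varphi(a)\le2\sqrt{b-a}.\tag{2}$$
The middle bounds follow by induction. The last one follows from $\varphi(a+1)-\varphi(a)\le a^{-1/2}$.

**Lemma 2** *Let $O=\#\{0\le t<s:A_t\le y\}$. Then $\mathbb E\,O\le4\sqrt{ys}$ for every $y>0$. If $y\le s/2$ is a positive integer, then also $\mathbb E\,O\ge\sqrt{ys/2}$ and $\mathbb E\,O^2\le40ys$.*

*Proof* By (A1), $\mathbb E\,O=\sum_{1\le j\le y}u_{j-1}\sum_{i=0}^{s-j}u_i$. By induction $\sum_{i<l}u_i=2lu_l$, and this lies in $[\sqrt l,2\sqrt l]$ by (2). Both bounds on the mean follow.

From any stage on, at most $y$ stages with age at most $y$ occur before the next record, and there the process starts afresh. The conditional mean of the remaining count is therefore at most $y+4\sqrt{ys}\le5\sqrt{ys}$. Expanding the square gives $\mathbb E\,O^2\le10\sqrt{ys}\;\mathbb E\,O$. □

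### 2.2 The main theorem

Define
$$\varepsilon_r(k):=\begin{cases}\sqrt{(\log k)/k}&\text{if }1\le r\le2,\\ k^{-1/r}&\text{if }r>2.\end{cases}$$

**Theorem 3** (Optimal error) *Under the assumptions of Sect. 2.1, for every $r\ge1$ and all integers $k\ge2$ and $T\ge k^3$,*
$$c\,\varepsilon_r(k)\le e_r(\mathbb M_T,T^k)\le C\,\varepsilon_r(k).$$

The proof occupies Sects. 3 and 4.

**Corollary 4** *Let $\varepsilon>0$ be sufficiently small and $T\ge\varepsilon^{-4\max(r,2)}$. Let $N$ be the least integer with $e_r(\mathbb M_T,N)\le\varepsilon$. Then $\log N/\log T$ lies between two positive constant multiples of $\varepsilon^{-2}\log(1/\varepsilon)$ if $r\le2$, and of $\varepsilon^{-r}$ if $r>2$.*

*Proof* Apply Theorem 3 with $k$ the integer part of a small, and then of a large, multiple of the stated quantity. In both cases $T\ge k^3$ for small $\varepsilon$. □

*Remark 5 (Transport maps)* The cost of a nonanticipative map behaves quite differently. For $m\le T$, update the value of $M$ only at multiples of $\lceil T/m\rceil$, round it down to a multiple of $\sqrt T/m$, and cap it at $m\sqrt T$. The image tree has at most $(m^2+1)^m$ leaves, and
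$$\mathsf d\le\lceil T/m\rceil M_T+T^{3/2}/m+\sqrt T\,M_T^2/m .$$
Hence $T^{-3/2}\|\mathsf d\|_r\le C/m$ uniformly in $T$. Yet Theorem 3 with $k=2$ shows that, for each $m$ and all large $T$, the normalized nested distance of this tree is at least a positive constant independent of $m$.

*Remark 6 (Quantizing node by node)* Take Gaussian increments. Suppose that the successors of each node are the centroids of their Voronoi cells, weighted by the cell probabilities, under the conditional law given the values on the path to that node. This is the aim of Algorithms 6 and 7 in [17] for $r=2$.

At age one the next increment of $M$ has the law of $\xi_1^+$, and all centroids of this law are strictly positive. Every successor is thus a record and has age one again. The tree has mean $t/\sqrt{2\pi}$ at stage $t$, whatever its bushiness, whereas $\mathbb E M_t\le2\sqrt t$. A different construction is therefore needed.

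## 3 An algorithm to approximate the running maximum

The tree imitates the records of $M$, but pauses after each of its jumps. The pauses become longer as its supply of jumps runs out. Let $\mu$ be the mean increase of $M$ at its first record, and define the waiting times
$$w_j:=\Big\lceil\frac{16T}{(j+2)^2}\Big\rceil,\qquad j=1,\dots,k.$$

---

**Algorithm 1** A tree for the running maximum with at most $T^k$ scenarios

(i) **Root.** Each node carries a clock $B$, a credit $j$ and a counter $\tilde R$. Its value is $\mu\tilde R$. The root has $(B,j,\tilde R)=(1,k,0)$.

(ii) **Waiting nodes.** If $B<w_j$, the node has the single successor $(B+1,j,\tilde R)$.

(iii) **Branching nodes.** If $B\ge w_j$, the node has two successors. With probability $1/(2B)$ it *jumps* to $(1,\,j-1,\,\tilde R+\varphi(w_{j-1}))$. Otherwise it moves to $(B+1,j,\tilde R)$.

(iv) **Stopping.** The nodes at stage $T$ are the leaves.

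---

Write $(B_t,j_t,\tilde R_t)$ for the state at stage $t$. Let $t_j$ be the first stage with credit $j$, with $t_j=\infty$ if there is none, and put $q_j=P(t_j\le T)$.

**Lemma 7** *For $k\ge2$ and $T\ge k^3$ the tree has at most $T^k$ leaves, and*
$$q_j\le\frac{(j+2)^2}{k^2},\qquad q_jw_j\le\frac{32T}{k^2}.\tag{3}$$

*Proof* As $w_1>T$, nodes with credit $1$ never branch. A leaf is determined by its at most $k-1$ jump times, which bounds the number of leaves.

Once a credit $l\ge2$ is reached, it is kept until the end with probability at least
$$\prod_{i=w_l}^T\Big(1-\frac1{2i}\Big)=\frac{\varphi(w_l)}{\varphi(T+1)}\ge\frac{\sqrt{w_l}}{2\sqrt T}\ge\frac2{l+2}.$$
Thus $q_j\le\prod_{l=j+1}^k\frac l{l+2}=\frac{(j+1)(j+2)}{(k+1)(k+2)}$. Finally, $w_j\le32T/(j+2)^2$. □

**Proposition 8** *For $k\ge2$ and $T\ge k^3$, the nested distance of order $r$ between $M$ and the tree of Algorithm 1 is at most $CT^{3/2}\varepsilon_r(k)$.*

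*Proof* It suffices to treat $r\ge2$.

*The transport plan.* Let $U_1,U_2,\dots$ be i.i.d. uniform on $[0,1]$ and independent of $M$. Let the tree jump at stage $t+1$ if
$$\tilde J_{t+1}:=J_{t+1}\,\mathbb 1\{B_t\ge w_{j_t}\}\,\mathbb 1\{U_{t+1}\le A_t/B_t\}$$
equals one. Every jump is a record, so the gap $G_t:=B_t-A_t$ is nonnegative, and it vanishes at jumps. Let $\mathcal H_t$ be generated by both histories. Given $\mathcal H_t$, the process $M$ keeps its transition law. By (1), a branching node jumps with probability $1/(2B_t)$. The plan is therefore admissible.

*The gap.* We have $G_{t+1}-G_t=A_tJ_{t+1}-B_t\tilde J_{t+1}$. Its conditional mean is $1/2$ at waiting nodes and $0$ at branching nodes. Call the set of stages $t<T$ with credit $j$ the *cycle* $j$. It contains fewer than $w_j$ waiting nodes, so that by (3)
$$\mathbb E\,(G_t+w_{j_t})\le\frac32\sum_jq_jw_j\le\frac{48T}k.\tag{4}$$

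If cycle $j$ contains a stage $t$ with clock $B_t=i$, put $v_{j,i}=1$ for $i<w_j$ and $v_{j,i}=G_t/i$ for $i\ge w_j$. Otherwise put $v_{j,i}=0$. Let $\mathbb E_j$ denote expectation given $\mathcal H_{t_j}$, on the event $t_j\le T$. Start $G$ at $t_j$ and stop it at $\min(t_j+i-1,\,t_{j-1},\,T)$. The stopped value is nonnegative and has conditional mean at most $w_j/2$. Hence
$$0\le v_{j,i}\le1,\qquad\mathbb E_j\,v_{j,i}\le\min(1,w_j/i).\tag{5}$$

*A martingale.* Let $R_t=J_1+\dots+J_t$ and
$$Y_t:=R_t-\tilde R_t-\varphi(A_t)+\varphi\big(\max(B_t,w_{j_t})\big)+1-\varphi(w_k).$$
Then $Y_0=0$, and (2) gives
$$Y_{t+1}-Y_t=\varphi(A_t+1)\Big(J_{t+1}-\frac1{2A_t}\Big)-\mathbb 1\{B_t\ge w_{j_t}\}\,\varphi(B_t+1)\Big(\tilde J_{t+1}-\frac1{2B_t}\Big).$$
So $Y$ is a martingale. At a waiting node the conditional variance of its increment is at most $2$. At a branching node the increment is the centered version of
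$$\varphi(A_t+1)(J_{t+1}-\tilde J_{t+1})-\big(\varphi(B_t+1)-\varphi(A_t+1)\big)\tilde J_{t+1}.$$
Here $J_{t+1}-\tilde J_{t+1}$ is an indicator with conditional mean $G_t/(2A_tB_t)$. By (2), each of the two terms has conditional variance at most $2G_t/B_t$. At clock $i$ of cycle $j$ we thus have
$$|Y_{t+1}-Y_t|\le4\sqrt i,\qquad\mathbb E\big[(Y_{t+1}-Y_t)^2\mid\mathcal H_t\big]\le8v_{j,i}.\tag{6}$$

Let $X_j$ be the sum of the increments of $Y$ over cycle $j$. Then $X_k,\dots,X_1$ are martingale differences with sum $Y_T$. By (5) and (6),
$$\mathbb E_jX_j^2\le8\sum_{i\le T}\min(1,w_j/i)\le Cw_j\log(j+2).\tag{7}$$
Together with (3) this gives $\mathbb E\,Y_T^2\le CT(\log k)/k$.

Now let $r=2p>2$. Since $v_{j,1}+\dots+v_{j,i}\le i$, we have $(\sum_iv_{j,i})^p\le p\sum_ii^{p-1}v_{j,i}$. Apply (A6) within cycle $j$, using (5) and (6):
$$\mathbb E_j|X_j|^r\le C\sum_{i\le T}i^{p-1}\,\mathbb E_jv_{j,i}\le Cw_jT^{p-1}.$$
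Hence $\sum_j\mathbb E|X_j|^r\le CT^p/k$. By (7), the conditional variances of the $X_j$ add up to at most $CT\log(j_T+2)/j_T$. As $p>1$, the $p$-th power of this bound is at most $CT^p/j_T$. Moreover,
$$\mathbb E\frac1{j_T}\le\frac1k+\sum_{j\le k}\frac{q_j}{j^2}\le\frac{10}k.$$
A second application of (A6) yields $\mathbb E|Y_T|^r\le CT^p/k$. For every $r\ge2$ and $t\le T$ we conclude that $\|Y_t\|_r\le\|Y_T\|_r\le C\sqrt T\,\varepsilon_r(k)$.

*The remaining terms.* By (2) and $w_k\le w_{j_t}$,
$$|R_t-\tilde R_t-Y_t|\le4\sqrt{G_t+w_{j_t}}.$$
Since $G_t+w_{j_t}\le3T$, (4) bounds the $L^r$ norm of this term by $C\sqrt T\,k^{-1/r}$.

Finally, $M_t=h_1+\dots+h_{R_t}$, where the $h_i$ are the ladder heights of (A2). Let $\vartheta$ be the index of the first interval between records which is longer than $T$. It is a stopping time for the ladder variables, it exceeds $R_T$, and it is geometric with parameter $u_T\ge1/(2\sqrt T)$. By (A6),
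$$\mathbb E|M_t-\mu R_t|^r\le\mathbb E\max_{l\le\vartheta}\Big|\sum_{i\le l}(h_i-\mu)\Big|^r\le C\,\mathbb E\,\vartheta^{r/2}\le CT^{r/4}.$$
As $T^{1/4}\le\sqrt{T/k}$, the three estimates give $\|M_t-\mu\tilde R_t\|_r\le C\sqrt T\,\varepsilon_r(k)$. Summing over $t$ completes the proof. □

## 4 Lower bounds for arbitrary trees

If a tree is close to $M$, then two copies of $M$ attached to that tree are close to each other. We show that a small tree can synchronize only few records of the two copies. Their ages must then separate, and a difference in age causes further unsynchronized records at all larger time scales.

### 4.1 Two copies of the process

Fix a tree with $N$ leaves and an admissible plan $\pi$. Let $K_t(\cdot\mid M_0,\dots,M_t,n_{t+1})$ be the conditional law of $M_{t+1}$ under $\pi$. Construct $(n,M',M'')$ stage by stage. First draw $n_{t+1}$ from $Q(\cdot|n_t)$. Then draw $M'_{t+1}$ and $M''_{t+1}$ independently from $K_t$, each with its own past.

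Both $(n,M')$ and $(n,M'')$ have law $\pi$. Let $\mathcal G_t$ be generated by the three histories. By admissibility, each copy keeps the transition law of $M$ given $\mathcal G_t$.

Put $V_t=\mathbb E[M_1+\dots+M_T\mid\mathcal F_t]$, and let $V'_t$ and $V''_t$ be the same function of the two copies. Then $Z_t:=V'_t-V''_t$ is a $(\mathcal G_t)$-martingale with
$$Z_0=0,\qquad\|Z_T\|_r\le2\|\mathsf d\|_{L^r(\pi)}.\tag{8}$$

Let $a_t\le b_t$ be the two ages in increasing order, and $\Delta_t=b_t-a_t$. If the ages agree, $M'$ counts as the older copy. We omit the index $t$ where no confusion can arise. Given $\mathcal G_t$, there are four possibilities at stage $t+1$.

| Record of | Probability | New ages | New difference |
|---|---|---|---|
| both copies | $\gamma$ | $(1,1)$ | $0$ |
| the older copy only | $\rho=\frac1{2b}-\gamma$ | $(1,a+1)$ | $a$ |
| the younger copy only | $\sigma=\frac1{2a}-\gamma$ | $(1,b+1)$ | $b$ |
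| neither copy | $1-\frac1{2a}-\rho$ | $(a+1,b+1)$ | $\Delta$ |

From the table we read off
$$\sigma a=\frac{\Delta}{2b}+\rho a\tag{9}$$
and, for every function $\psi$ and every $j\ge1$,
$$\mathbb E\big[\Delta_{t+1}\psi(b_{t+1})\mid\mathcal G_t\big]=(\Delta+\rho a)\,\psi(b+1)+\rho a\,\psi(a+1),\tag{10}$$
$$P(b_{t+1}=j+1\mid\mathcal G_t)=\Big(1-\frac1{2j}\Big)\mathbb 1\{b=j\}+\rho\,\mathbb 1\{a=j\}.\tag{11}$$
Identity (10) with $\psi=1$ shows that no tree and no plan can decrease the expected difference of the ages.

Let $I_t$ indicate that only the younger copy has a record at stage $t+1$. Such a record moves $Z$ by a definite amount.

**Lemma 9** *There is a constant $a_*$ with the following property. If $I_t=1$, $l=T-t-1$ and $\min(a_t,l)\ge a_*$, then*
$$|Z_{t+1}-Z_t|\ge c\,l\sqrt{\min(a_t,l)}.$$
*In particular, $|Z_{t+1}-Z_t|\ge cT\sqrt{a_t}$ if $I_t=1$, $a_t\ge a_*$ and $t+1\le T/2$.*

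*Proof* Consider one copy with age $A_t=a$. Let $D$ have the law of $-S_a$ given $S_1,\dots,S_a\le0$, and let $\hat M$ be a copy of $M$ independent of $D$. If there is no record at stage $t+1$, the expected increase of the maximum in the following $j$ stages is $\mathbb E(\hat M_j-D)^+$. After a record it is $\mathbb E\hat M_j$. Therefore
$$V_{t+1}=v+HJ_{t+1}+(l+1)(M_{t+1}-M_t),\qquad H=\sum_{j=1}^l\mathbb E\min(\hat M_j,D),$$
where $v$ is $\mathcal F_t$-measurable. Now $M_{t+1}-M_t\le\xi_{t+1}^+$ and $\mathbb E\,\xi_1^+\le1/2$. By (1), $v\le V_t\le v+H/2+l$. Thus $V_{t+1}-V_t\le0$ without a record, and $V_{t+1}-V_t\ge H/2-l$ with a record.

By (A3), $P(D\ge\sqrt a)\ge P(S_a\le-\sqrt a)$. By the central limit theorem, this probability and $P(\hat M_j\ge\sqrt j)$ exceed $1/7$ for large $a$ and $j$. The terms with $j\ge l/2$ then give $H\ge l\sqrt{\min(a,l)}/140$. For $a_*$ large enough, $H/2-l\ge l\sqrt{\min(a,l)}/300$. Apply the bound with a record to the younger copy, and the bound without a record to the older one. □

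### 4.2 Separation of the ages

The size of the tree enters through the next lemma.

**Lemma 10** *For $0<\lambda<1$ let $\nu_t$ be the total conditional probability of those successors $n'$ of $n_t$ with $Q(n'|n_t)\le\lambda$. Then*
$$\gamma_t\le\nu_t+\frac1{4a_tb_t\lambda},\qquad\mathbb E\sum_{t<T}\nu_t\le\frac{\log N}{\log(1/\lambda)}.$$

*Proof* Let $p'(n')$ and $p''(n')$ be the record probabilities of the copies given $\mathcal G_t$ and $n_{t+1}=n'$. Their means under $Q(\cdot|n_t)$ are $1/(2A_t')$ and $1/(2A_t'')$, and $\gamma_t$ is the mean of their product. If $Q(n'|n_t)>\lambda$, then $p''(n')\le1/(2A_t''\lambda)$. This gives the first bound.

The entropy of the leaf distribution equals $\mathbb E\sum_t\log(1/Q(n_{t+1}|n_t))$ and is at most $\log N$. This gives the second. □

Until the end of Proposition 13 we assume that
$$N\le T^k,\qquad T\ge k^3,\qquad k\ge k_0,\qquad s:=\lfloor T/10\rfloor,$$
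where $k_0$ is a sufficiently large constant. For a $(\mathcal G_t)$-stopping time $\tau\le s$ put
$$f(j)=\mathbb E\sum_{t<\tau}\mathbb 1\{b_t=j\},\qquad g(j)=\mathbb E\sum_{t<\tau}\rho_t\,\mathbb 1\{a_t=j\}.$$

**Lemma 11** *There is an absolute constant $c_0\in(0,1)$ with the following property. If $x\ge T/k^2$ is an integer and $\sum_{j\le x}f(j)\ge\sqrt{xs}/6$, then*
$$\Gamma:=\sum_{j\le x}j\,g(j)\ge c_0T/k.$$

*Proof* Let $m=\lfloor10^{-9}s/k^2\rfloor$ and $\eta=10^{-7}$. Since $T/k^2\ge T^{1/3}$, we have $\eta m\ge T^{1/4}$ if $k_0$ is large. Both $\sqrt{ms}$ and $mk$ are of order $T/k$. So we may assume $\Gamma\le\sqrt{ms}/96$, and it suffices to prove $\Gamma\ge\eta mk$.

Put $F(j)=\varphi(j)f(j)$. Summing (11) over $t<\tau$ and using (2) gives
$$F(j+1)\le F(j)+2\sqrt j\,g(j).\tag{12}$$
By Lemma 2, $\sum_{j\le2m}f(j)\le4\sqrt{2ms}\le\sqrt{xs}/12$. Hence $\sum_{2m<j\le x}F(j)/\sqrt j\ge\sqrt{xs}/12$, and some $j\in(2m,x]$ has $F(j)\ge\sqrt s/24$. By (12), every $i\in(m,2m]$ then satisfies
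$$F(i)\ge\frac{\sqrt s}{24}-\frac{2\Gamma}{\sqrt m}\ge\frac{\sqrt s}{48}.$$
As $\varphi(i)\le2\sqrt{2m}$, we obtain $\sum_{m<i\le2m}f(i)\ge\sqrt{ms}/140$.

By Lemma 2 for both copies, the expected number of stages $t<s$ with $a_t\le\eta m$ is at most $8\sqrt{\eta ms}\le\sqrt{ms}/280$. So the set
$$\mathcal I=\{t<\tau:\ \eta m<a_t\le b_t\le2m\}$$
has expected size at least $\sqrt{ms}/280$.

Apply Lemma 10 with $\lambda=1/(\eta m)$. It gives $\mathbb E\sum_t\nu_t\le4k$. For $t\in\mathcal I$ it also gives $\gamma_t\le\nu_t+1/(4b_t)$, and hence $\rho_t\ge1/(8m)-\nu_t$. Consequently
$$\Gamma\ge\eta m\;\mathbb E\sum_{t\in\mathcal I}\rho_t\ge\eta m\Big(\frac{\sqrt{s/m}}{2240}-4k\Big)\ge\eta mk.\qquad\square$$

### 4.3 Small orders

The logarithm in Theorem 3 arises because the same difference of ages contributes at each dyadic scale between $Tk^{-3/2}$ and a constant times $T/k$.

**Proposition 12** *We have $\mathbb E|Z_T|\ge cT^{3/2}\sqrt{(\log k)/k}$.*

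*Proof* Put
$$y=\lceil Tk^{-3/2}\rceil,\qquad x=2y,\qquad\bar x=\Big\lfloor\frac{c_0T}{2k}\Big\rfloor,\qquad\theta=\frac{c_0T\log k}{25k}.$$
For large $k_0$ we have $x<\bar x\le s/2$. Let
$$W_t=\sum_{i<t}a_iI_i\,\mathbb 1\{a_*\le a_i\le\bar x\},$$
and let $\tau$ be the minimum of $s$ and the first stage with $W_t\ge\theta$. Then $W_\tau\le\theta+\bar x$. By (9), and by Lemma 2 for the stages with $a_t<a_*$,
$$\mathbb E\sum_{t<\tau}\frac{\Delta_t}{b_t}\mathbb 1\{a_t\le\bar x\}\le2\,\mathbb E W_\tau+8\sqrt{a_*s}\le4\theta.\tag{13}$$

We claim that $P(W_s\ge\theta)>10^{-3}$. Suppose not. Then $P(\tau<s)\le10^{-3}$. Lemma 2 and the Cauchy–Schwarz inequality give
$$\mathbb E\,\#\{t<\tau:A_t'\le y\}\ge\sqrt{ys/2}-\sqrt{0.04\,ys}\ge\tfrac12\sqrt{ys}.$$
If $A_t'\le y$ and $b_t>x$, then $a_t\le\bar x$ and $\Delta_t/b_t\ge1/2$. By (13), the expected number of such stages before $\tau$ is at most $8\theta$. This is at most $\sqrt{ys}/4$ for large $k_0$, because $\sqrt{ys}$ is of order $Tk^{-3/4}$. Hence $\sum_{j\le x}f(j)\ge\sqrt{ys}/4\ge\sqrt{xs}/6$, and Lemma 11 yields $\Gamma\ge c_0T/k$.

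Let $h(j)=\mathbb E\sum_{t<\tau}\Delta_t\mathbb 1\{b_t=j\}$. Sum (10) over $t<\tau$, with $\psi$ the indicator of $j+1$. Since $\Delta_0=0$,
$$h(j+1)+\mathbb E\big[\Delta_\tau;\,b_\tau=j+1\big]\ge h(j)+j\,g(j).$$
Adding these inequalities shows that, for $x<j\le\bar x$,
$$h(j)\ge\Gamma-\mathbb E[\Delta_\tau;\,b_\tau\le\bar x]\ge\Gamma-\bar x\ge\frac{c_0T}{2k}.$$
The ratio $\bar x/x$ is of order $\sqrt k$. For large $k_0$, (13) therefore implies
$$4\theta\ge\sum_{x<j\le\bar x}\frac{h(j)}j\ge\frac{c_0T}{2k}\log\frac{\bar x+1}{x+1}\ge\frac{c_0T\log k}{6k}.$$
This contradicts the definition of $\theta$ and proves the claim.

By Lemma 9, $\sum_t(Z_{t+1}-Z_t)^2\ge cT^2W_s$. The claim and (A4) give $\mathbb E|Z_T|\ge cT\sqrt\theta$. □

### 4.4 Large orders

For $r>2$ the error is governed by rare, large disagreements of the two copies.

**Proposition 13** *For $r>2$ we have $\mathbb E|Z_T|^r\ge cT^{3r/2}/k$.*

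*Proof* Apply Lemma 11 with $\tau=x=s$. Its hypothesis holds because $b_t\le s$ for $t<s$. Put $\delta=c_0T/k$. By (10) with $\psi=1$, $\mathbb E\Delta_t\ge\delta$ for all $t\ge s$. We now show that a fixed part of this difference is eventually carried by two large ages.

By (10), $\mathbb E[\Delta_{t+1};b_{t+1}>i+1]\ge\mathbb E[\Delta_t;b_t>i]$ for all $i\ge0$. Thus $\mathbb E[\Delta_t;b_t>s]\ge\delta$ for $t\ge2s$.

Let $\beta_t=\mathbb E[\Delta_t(a_t-1);\,b_t>s]$. Use the last row of the table and $\rho\le1/(2b)$. For $t\ge2s$,
$$\beta_{t+1}\ge\mathbb E\Big[\Delta_t\Big(a_t-\frac12-\frac{a_t}{2s}\Big);\,b_t>s\Big]\ge\Big(1-\frac1{2s}\Big)\beta_t+\frac\delta4.$$
It follows that $\beta_t\ge s\delta/8$ for $t\ge3s$.

Let $3s\le t<4s$. Given $\mathcal G_t$, neither copy has a record in the next $s$ stages with probability at least
$$\prod_{i=0}^{s-1}\Big(1-\frac1{a_t+i}\Big)=\frac{a_t-1}{a_t+s-1}\ge\frac{a_t-1}T.$$
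On this event the difference of the ages is unchanged. Hence $\mathbb E[\Delta_t;\,a_t>s]\ge s\delta/(8T)$ for $4s\le t<5s$. By (9), $\sigma_t\ge\Delta_t/(2T^2)$, so that
$$\sum_{4s\le t<5s}P(I_t=1,\ a_t>s)\ge\frac{s^2\delta}{16T^3}\ge\frac ck.$$
On each of these events $|Z_{t+1}-Z_t|\ge cT^{3/2}$ by Lemma 9. Now apply (A5). □

*Proof of Theorem 3* The upper bound follows from Lemma 7 and Proposition 8. For $k\ge k_0$ the lower bound follows from (8) and Propositions 12 and 13, since the tree and the plan were arbitrary.

For $k<k_0$ and $T\ge k_0^3$, use $e_r(\mathbb M_T,T^k)\ge e_r(\mathbb M_T,T^{k_0})$. Finitely many pairs $(k,T)$ remain. For each of them the error is positive, because the law of $M_1$ has infinite support. □

## 5 The branching structure

### 5.1 Trees of fixed bushiness

A tree has *fixed bushiness* if all nodes of the same stage have the same number of successors. This number may vary from stage to stage and may equal one. The trees of Example 19 and Algorithm 6 in [17], and those of [18], are of this kind.

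**Theorem 14** *Let $0<\eta<1$, and let $T$ be sufficiently large depending on $\eta$. Every tree $\mathbb T$ of fixed bushiness with at most $2^{(1-\eta)T}$ leaves satisfies $T^{-1}\mathsf{dl}_r(\mathbb M_T,\mathbb T)\ge c\eta^3$ for all $r\ge1$.*

*Proof* At $\eta T$ or more stages the tree does not branch. Let $\mathcal K$ consist of those among them with $T-t-1\ge\eta T/2$, so that $|\mathcal K|\ge\eta T/2-1$. For $t\in\mathcal K$ the two copies of Sect. 4.1 move independently given $\mathcal G_t$. Thus $\gamma_t=1/(4a_tb_t)$ and $\sigma_ta_t\ge1/4$.

Put $W=\sum_{t\in\mathcal K}a_tI_t\mathbb 1\{a_t\ge a_*\}$. By Lemma 2, for large $T$,
$$\mathbb E W\ge\tfrac14\big(|\mathcal K|-8\sqrt{a_*T}\big)\ge\eta T/10.$$
For each copy, the ages immediately before its records add up to at most $T$. Hence $W\le2T$, and $P(W\ge\eta T/20)\ge\eta/40$.

For $t\in\mathcal K$ we have $\min(a_t,T-t-1)\ge\eta a_t/2$. Lemma 9 thus gives $\sum_t(Z_{t+1}-Z_t)^2\ge c\eta^3T^2W$. The assertion follows from (A4) and (8). □

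The base $2$ cannot be increased. Duplicating the successor of every waiting node, together with its subtree, turns the tree of Algorithm 1 into a full binary tree with the same error bound. This proves statement (ii) of the introduction.

### 5.2 Between two powers of the horizon

The tree of Algorithm 1 pays a factor of about $T$ for each jump time it resolves. We finally show that a fraction of such a factor is asymptotically worthless, for optimal trees as well.

**Definition 15** A tree of height $T$ is a *$\Lambda$-jump tree* if its values lie in $[-\Lambda,\Lambda]$ and each inner node has at most $\Lambda$ successors, one of which has conditional probability at least $1-\Lambda/T$.

A family $(\mathbb X_T)$ of real-valued processes is of *jump type* for the order $r$ if for every $\eta>0$ there is a $\Lambda$ such that, for all large $T$, some $\Lambda$-jump tree has nested distance at most $\eta T$ from $\mathbb X_T$.

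*Example 16* Take a homogeneous continuous-time Markov chain with finitely many real states and a fixed starting state, and observe it at the times $t/T$. It is a $\Lambda$-jump tree with $\Lambda$ independent of $T$.

The family $(\mathbb M_T)$ is of jump type for every $r$ by Proposition 8. Indeed, the tree of Algorithm 1 has values at most $C\sqrt T\log(k+2)$ and jump probabilities at most $(k+2)^2/(32T)$.

**Theorem 17** (Plateaus) *Let $(\mathbb X_T)$ be of jump type for the order $r$. For every integer $k\ge0$ and every $\eta>0$ there are $C_0<\infty$ and $\delta>0$ such that, for all large $T$,*
$$e_r(\mathbb X_T,\,C_0T^k)\le e_r(\mathbb X_T,\,\delta T^{k+1})+\eta.$$
*In particular, $e_r(\mathbb X_T,T^\kappa)-e_r(\mathbb X_T,T^{\kappa'})\to0$ whenever $k<\kappa<\kappa'<k+1$.*

*Proof* By the triangle inequality we may assume that $\mathbb X_T$ is a $\Lambda$-jump tree. Denote its nodes by $x$ and its transition probabilities by $P(\cdot|x)$. Let $\mathbb T$ have $N\le\delta T^{k+1}$ leaves, where $\delta\le1$. Truncating its values to $[-\Lambda,\Lambda]$ does not increase $\mathsf d$, so we may assume $\mathsf d\le2\Lambda T$.

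An admissible plan $\pi$ is given by couplings
$$\pi_{x,n}(x',n')=Q(n'|n)\,K_{x,n}(x'|n')$$
of $P(\cdot|x)$ and $Q(\cdot|n)$. For pairs $(x,n)$ which $\pi$ does not reach, take the product coupling. Fix integers $L,m\ge2$ and let $T\ge L^2$.

*A random subtree.* For each inner node $n$ choose a most probable successor $n^\circ$, and put $\nu(n)=1-Q(n^\circ|n)$. Call $n$ *wide* if $\nu(n)>L/T$, and *narrow* otherwise. A *deviation* is a step from a narrow node $n$ to a successor other than $n^\circ$. At each node whose history contains at most $k$ deviations, independently of the other nodes, replace $Q(\cdot|n)$ by a law $\hat Q(\cdot|n)$ as follows:

(a) At a wide node, draw one successor from $Q(\cdot|n)$ and give it probability one.

(b) At a narrow node with fewer than $k$ deviations, keep the probability of $n^\circ$. If $\nu(n)>0$, draw $m$ independent successors from $Q(\cdot|n)$ conditioned on avoiding $n^\circ$, and give each draw the probability $\nu(n)/m$.

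(c) At a narrow node with exactly $k$ deviations, give $n^\circ$ probability one.

At all other nodes put $\hat Q=Q$. These nodes can no longer be reached. A leaf of positive probability is determined by the stages of its at most $k$ deviations and by the draws used there. So the new tree has at most $2(mT)^k$ leaves.

*A plan for the subtree.* The measure $\hat Q(n'|n)K_{x,n}(x'|n')$ has second marginal $\hat Q(\cdot|n)$. Let $\hat P$ be its first marginal. Change the first coordinate according to a maximal coupling of $\hat P$ and $P(\cdot|x)$. The result is a coupling $\hat\pi_{x,n}$ of $P(\cdot|x)$ and $\hat Q(\cdot|n)$, and the change is at most $\|\hat P-P(\cdot|x)\|$ in total variation. These couplings define an admissible plan $\hat\pi$ for the new tree.

Let $\bar\pi_{x,n}$ be the average of $\hat\pi_{x,n}$ over the draws. We claim that
$$\|\bar\pi_{x,n}-\pi_{x,n}\|\le\begin{cases}2\Lambda/T&\text{in case (a)},\\ \Lambda L/(T\sqrt m)&\text{in case (b)},\\2\nu(n)&\text{in case (c)},\end{cases}\tag{14}$$
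while $\bar\pi_{x,n}=\pi_{x,n}$ at the other nodes.

In cases (a) and (b) the average of $\hat Q$ is $Q$, so only the change of the first coordinate matters. In case (a), both $\hat P$ and $P(\cdot|x)$ put expected mass at most $\Lambda/T$ outside the most probable successor of $x$. In case (b), each of the at most $\Lambda$ numbers $\hat P(x')$ has mean $P(x'|x)$ and variance at most $\nu(n)^2/m$. In case (c), replacing $Q$ and changing the first coordinate cost at most $\nu(n)$ each. This proves (14).

*Summing the changes.* A path visits each node at most once, and the draws at different nodes are independent. Hence the average $\bar\pi$ of the plans $\hat\pi$ has the transition laws $\bar\pi_{x,n}$. Couple $\bar\pi$ and $\pi$ step by step until they separate. This bounds $\|\bar\pi-\pi\|$ by the $\pi$-expectation of the sum of the bounds (14) along the path.

At a wide node the entropy of $Q(\cdot|n)$ is at least $(L/T)\log(T/L)$. For $\nu(n)\le1/2$ this follows by merging all successors other than $n^\circ$. For $\nu(n)>1/2$ the entropy is at least $\log2$. The expected sum of the entropies along the path is at most $\log N\le(k+1)\log T$. So the expected number of wide nodes visited is at most $2(k+1)T/L$.

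The expected sum of $\nu(n)$ over the visited nodes of type (c) is the probability of making more than $k$ deviations. Every leaf with that many deviations has probability at most $(L/T)^{k+1}$, so this probability is at most $\delta L^{k+1}$. Altogether
$$\|\bar\pi-\pi\|\le\zeta:=\frac{4\Lambda(k+1)}L+\frac{\Lambda L}{\sqrt m}+2\delta L^{k+1}.$$

Some outcome of the draws therefore satisfies $\|\mathsf d\|_{L^r(\hat\pi)}\le\|\mathsf d\|_{L^r(\pi)}+2\Lambda T\zeta^{1/r}$. Choose first $L$, then $m$ and $\delta$, so that $2\Lambda\zeta^{1/r}\le\eta$. The theorem follows with $C_0=2m^k$. □

## 6 Summary

For the running maximum of a symmetric random walk with continuously distributed increments and finite moments, we have determined the optimal nested distance of trees with $T^k$ scenarios up to constant factors, for all $k\ge2$ and $T\ge k^3$. The process violates the Lipschitz condition of the standard error bound, and yet polynomially many scenarios suffice at every fixed accuracy. This requires flexible branching, since trees of fixed bushiness need exponentially many scenarios once the accuracy is small.

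For processes of jump type the optimal error can improve, asymptotically, only near integer powers of the horizon. The sharp constants in Theorem 3 and the range $T<k^3$ remain open.

## Appendix: Classical results

The walk satisfies the assumptions of Sect. 2.1.

**(A1)** (Sparre Andersen; see [8, Chapter XII].) For $i\ge1$, $P(S_1\le0,\dots,S_i\le0)=u_i$. By symmetry and time reversal, the probability of a record at stage $i$ is also $u_i$.

**(A2)** ([8, Chapter XII] and [5].) Almost surely there are infinitely many records. The pairs formed by the time between successive records and the corresponding increase $h_i$ of the maximum are i.i.d. The ladder heights $h_i$ have finite moments of all orders.

**(A3)** (Harris [9]; see [7] for general distributions.) Two events which are both decreasing in finitely many independent real random variables are nonnegatively correlated.

Let $(Z_t)_{t\le T}$ be a martingale with $Z_0=0$, increments $D_t$ and filtration $(\mathcal G_t)$. The following inequalities can be found in Burkholder [4]. Here $\lambda>0$, $r\ge2$, and $C_r$ depends only on $r$.

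**(A4)** $\ \lambda\,P\big(\sum_tD_t^2\ge\lambda^2\big)\le3\,\mathbb E|Z_T|$.

**(A5)** $\ \sum_t\mathbb E|D_t|^r\le\mathbb E\big(\sum_tD_t^2\big)^{r/2}\le C_r\,\mathbb E|Z_T|^r$.

**(A6)** $\ \mathbb E\max_t|Z_t|^r\le C_r\,\mathbb E\big(\sum_t\mathbb E[D_t^2\mid\mathcal G_{t-1}]\big)^{r/2}+C_r\sum_t\mathbb E|D_t|^r$. This also holds for an infinite horizon.

## References

1. Azéma, J., Yor, M.: Étude d'une martingale remarquable. In: Séminaire de Probabilités XXIII. Lecture Notes in Mathematics, vol. 1372, pp. 88–130. Springer (1989)
2. Bartl, D., Beiglböck, M., Pammer, G., Schrott, S., Zhang, X.: The Wasserstein space of stochastic processes in continuous time. arXiv:2501.14135 (2025)
3. Brown, M.: Bounds, inequalities, and monotonicity properties for some specialized renewal processes. Ann. Probab. **8**, 227–240 (1980)
4. Burkholder, D.L.: Distribution function inequalities for martingales. Ann. Probab. **1**, 19–42 (1973)
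5. Doney, R.A.: Moments of ladder heights in random walks. J. Appl. Probab. **17**, 248–252 (1980)
6. Émery, M., Schachermayer, W.: On Vershik's standardness criterion and Tsirelson's notion of cosiness. In: Séminaire de Probabilités XXXV. Lecture Notes in Mathematics, vol. 1755, pp. 265–305. Springer (2001)
7. Esary, J.D., Proschan, F., Walkup, D.W.: Association of random variables, with applications. Ann. Math. Stat. **38**, 1466–1474 (1967)
8. Feller, W.: An Introduction to Probability Theory and Its Applications, vol. II, 2nd edn. Wiley (1971)
9. Harris, T.E.: A lower bound for the critical probability in a certain percolation process. Proc. Camb. Philos. Soc. **56**, 13–20 (1960)
10. He, X., Yuan, F.: Approximating Itô processes in adapted Wasserstein distance with finite support laws. arXiv:2611.22282 (2026)
11. Heitsch, H., Römisch, W.: Scenario tree modeling for multistage stochastic programs. Math. Program. **118**, 371–406 (2009)
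12. Høyland, K., Wallace, S.W.: Generating scenario trees for multistage decision problems. Manag. Sci. **47**, 295–307 (2001)
13. Kendall, W.S.: Coupling, local times, immersions. Bernoulli **21**, 1014–1046 (2015)
14. Mirkov, R., Pflug, G.Ch.: Tree approximations of dynamic stochastic programs. SIAM J. Optim. **18**, 1082–1105 (2007)
15. Pflug, G.Ch., Pichler, A.: A distance for multistage stochastic optimization models. SIAM J. Optim. **22**, 1–23 (2012)
16. Pflug, G.Ch., Pichler, A.: Multistage Stochastic Optimization. Springer (2014)
17. Pflug, G.Ch., Pichler, A.: Dynamic generation of scenario trees. Comput. Optim. Appl. **62**, 641–668 (2015)
18. Pflug, G.Ch., Pichler, A.: Approximation of multistage stochastic processes. arXiv:2611.35763 (2026)
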